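\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,graphicx,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}

\title{Asynchronous Parallel Bandits with Informative Completion Order:\\ The Exact Price of Pending Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies bandit identification when up to $\tau$ pulls are pending, as in Zhong, Huang and Liu (2017), and the order in which pulls finish may depend on their rewards. The observed rewards are then a biased sample. For every identification problem with finitely many reward values, we determine the optimal number of rounds as $\tau\to\infty$, with its leading constant. For thresholding it is $\tau\,\E\max_k E_k/\theta_k$, where the $E_k$ are independent standard exponentials and $\theta_k$ is the total variation distance from arm $k$ to the other side of the threshold. This coupon collector time can beat the best fixed allocation by a factor of order $K/\log K$. No single algorithm attains it on all instances, and the optimal loss is a factor $\Theta(\log\log K)$. When the gaps $\Delta_{(1)}\le\dots\le\Delta_{(K)}$ are unknown, a variance guided algorithm pays the sequential complexity plus $O(\tau\sum_m 1/(m\Delta_{(m)}))$, and we prove a matching lower bound for every gap profile and every $\tau$. For all problems with convex answer regions, including best arm identification, the extra cost is $\tau/\rho$ up to a factor $O(\log K)$, where $\rho$ is the sup-norm distance to a different answer.
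\end{abstract}

\section{Introduction}

In a bandit identification problem, a learner samples $K$ unknown distributions in order to answer a question about them. In the thresholding problem \cite{LGC}, it must report which means exceed a level $b$. A pull may be a clinical test or the training of a neural network, so one wants to run many pulls at once.

Zhong, Huang and Liu \cite{ZHL} introduced asynchronous parallel algorithms for thresholding. Their learner issues one pull per round, and at most $\tau$ earlier pulls are pending. Two issues remain.
\begin{itemize}
\item Their analysis treats the observed rewards of an arm as an i.i.d.\ sample. This fails when running time and reward are dependent. A diverging training run ends early, and a relapse is reported sooner than a lasting remission. What does this dependence cost, and can adaptive sampling reduce the cost?
\item Their lower bound does not involve $\tau$, and they leave other bandit problems for future work. Sequential identification has an exact complexity \cite{GK}. Is there one for pending rewards?
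\end{itemize}

This paper answers both questions, assuming only that at most $\tau$ pulls are pending. To see the difficulty, take $K$ Bernoulli arms at distance $\Delta$ from the threshold. Delaying a fraction $\Delta$ of an arm's rewards conceals its side. Fixed proportions must therefore give every arm $\tau/\Delta$ pulls. However, the arms share the $\tau$ pending slots, and an adaptive learner can make them compete for those slots. Its optimal cost turns out to be $(1+\frac12+\dots+\frac1K)\tau/\Delta$ to first order. Table~\ref{tab} lists the general results.

\begin{table}[h]
\caption{Rounds needed for confidence $1-\epsilon$. Only the first row assumes an uninformative completion order. Rows with $\sim$ are exact when $1\ll\log(1/\epsilon)\ll\tau$. The other rows omit constant factors and additive terms that depend on neither $\epsilon$ nor $\tau$.}\label{tab}
\centering\renewcommand{\arraystretch}{1.35}
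\resizebox{\textwidth}{!}{\begin{tabular}{l|l|l}
\hline
Problem & Result & Round complexity\\ \hline\hline
Thresholding & AP-EVT$_{pf}$ \cite{ZHL} & $(1+\delta\eta)H\log(nK/\epsilon)+(1-\delta)\tau$\\
Thresholding, unknown gaps & Theorems \ref{t:up} and \ref{t:low} (tight) & $H\log(1/\epsilon)+\tau G$\\
Any problem, finite reward set & Theorem \ref{t:exact} & $\sim\tau V$, where $1/\rho\le V\le L_K/\rho$\\
Thresholding, finite reward set & Theorem \ref{t:coupon} & $\sim\tau\,\E\max_k E_k/\theta_k$\\
Convex answer regions & Theorem \ref{t:convex} & $T^*\log(1/\epsilon)+\tau L_K/\rho$\\ \hline
\end{tabular}}
\end{table}

The contributions are the following.
\begin{itemize}
\item We characterize the price of pending rewards exactly for general identification problems, and evaluate it in closed form for thresholding. Unlike the sequential complexity, it is generally attained neither by fixed proportions nor by one algorithm on all instances.
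\item We give algorithms that need no knowledge of the instance, with finite-sample guarantees and lower bounds. The thresholding lower bound already holds when each arm produces i.i.d.\ pairs of reward and running time.
\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item $\nu_k$: the law of arm $k$ on $[0,1]$, with mean $\mu_k$ and variance $\sigma_k^2$.
\item $b\in(0,1)$: the threshold. The gaps $\Delta_k=|\mu_k-b|>0$ are sorted as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$.
\item $h_k=\sigma_k^2\Delta_k^{-2}+\Delta_k^{-1}$, $H=\sum_kh_k$, and $\ell_k=\log\log_2(16h_k)$.
\item $G=\sum_{m=1}^K1/(m\Delta_{(m)})$ and $L_K=\sum_{m=1}^K1/m$.
\item $N_k$ and $\tau_k$: the current numbers of issued and of pending pulls of arm $k$.
\end{itemize}

\paragraph{Organization}
Section 2 reviews earlier work. Section 3 states the algorithms and theorems, Section 4 works out examples, and Section 5 concludes. The proofs are in the supplementary material.

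\section{Related Works}

Locatelli et al.\ \cite{LGC} gave a parameter free thresholding algorithm, and \cite{ZHL} refined its complexity to the variance dependent quantity $H$. Garivier and Kaufmann \cite{GK} showed that the sequential fixed-confidence complexity of best arm identification is given by optimal fixed proportions, which one algorithm can track on every instance. Chen et al.\ \cite{CGLQW} treat general answer regions. Our algorithm for convex regions uses the explore-then-verify scheme of \cite{Kar,CGLQW}.

Identification with batches or delays is studied in \cite{Jun,Gro,TD}. When delays carry no information about rewards, the queue method of Joulani et al.\ \cite{JGS} costs at most $K\tau$ extra pulls, however small the gaps are. Our lower bounds rule out any such gap-free guarantee for informative delays.

The bias of early finishers is well known in parallel simulation \cite{GH}. Schedulers that see the outcomes they delay are standard in distributed computing \cite{Asp}. The closest bandit work concerns regret. Lancewicki et al.\ \cite{LSKM} handle reward-dependent delays by successive elimination with worst-case values for the missing rewards, and obtain bounds in terms of delay quantiles. Han \cite{Han} combines optimistic completion, historical indices and balancing of pull counts. Our first algorithm uses these ingredients, with a test of the betting type \cite{WR}. In contaminated identification \cite{ABM}, a fixed fraction of the samples is corrupted, whereas our schedule has a bounded capacity that it can reuse. To our knowledge, the identification complexity in this model was not known.

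Harmonic sums arise for similar reasons in cup games \cite{DS} and randomized paging \cite{Fiat}, and our finite-sample lower bound adapts the paging argument. The limit game behind our exact theorem is an online covering problem \cite{BN}. Playing the increments of the value of a random playout is an idea of Abernethy et al.\ \cite{AWY}.

\section{Algorithms and Results}

In each round the learner issues one pull. The $s$-th pull of arm $k$ draws a fresh reward $X_{k,s}\sim\nu_k$ and becomes pending. A \emph{schedule} then returns some pending pulls with their rewards, leaving at most $\tau$ pending. The schedule may depend on the instance, the history, the pending rewards and its own randomness. This covers $\tau+1$ workers that are kept busy, with arbitrary running times.

An algorithm is \emph{$\epsilon$-correct} if, for every instance and schedule, it stops after an almost surely finite number $T$ of rounds and errs with probability at most $\epsilon$. We take $\epsilon\le1/8$ throughout. The best possible cost at an instance $\nu$ is
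\[
N^*(\nu)=\inf_{\epsilon\text{-correct algorithms}}\ \sup_{\text{schedules}}\ \E_\nu T .
\]

\paragraph{The AP-EVT$_{pf}$ algorithm}
For comparison, Theorem 5 of \cite{ZHL} states the first row of Table~\ref{tab}. There $\delta\in[0,1]$ is a tuning parameter, and $\eta$ bounds the ratio of pending to observed rewards on each arm. We do not use that result.

\subsection{Balanced Empirical Variance Guided Thresholding (B-EVT)}

For a returned pull, put $Y^+_{k,s}=X_{k,s}-b$ and $Y^-_{k,s}=b-X_{k,s}$. For a pending pull, use the smallest possible values, $Y^+_{k,s}=-b$ and $Y^-_{k,s}=b-1$. The evidence that arm $k$ is above ($+$) or below ($-$) the threshold is
\[
Z_k^\pm=\sup_{j\ge1}\Big\{\sum_{s\le N_k}\big(2^{-j}Y^\pm_{k,s}-4^{-j}(Y^\pm_{k,s})^2\big)-\log (j(j+1))\Big\}.
\]
It depends on the returned rewards only through their number and first two moments. Let $B_k$ be the largest value that $Z_k^+$ or $Z_k^-$ has taken so far. The \emph{label} of arm $k$ is the sign that attained $B_k$.

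\begin{algorithm}[H]
\caption{B-EVT}
\begin{algorithmic}[1]
\REQUIRE $b$ and a level $a>0$
\ENSURE the labels of all arms
\WHILE{some arm is \emph{open}, meaning $B_k<a$}
\STATE Pull an open arm with the smallest $N_k$
\STATE Receive any returned rewards and update $B_1,\dots,B_K$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:up}
B-EVT with $a=\log(2K/\epsilon)$ is $\epsilon$-correct. Under every schedule,
\[
T\le65\sum_kh_k(a+\ell_k)+16\,\tau G
\]
holds with probability at least $1-\epsilon$, and the same bound holds for $\E T$.
\end{theorem}

The algorithm does not know $\tau$, the gaps or the variances. Both $H\log(1/\epsilon)$ and $\tau G$ are necessary.

\begin{theorem}\label{t:low}
Let $b=1/2$.

(a) Fix any gaps $\Delta_{(1)}\le\dots\le\Delta_{(K)}\le1/2$ and any law $Q$ on $[0,1]$ with mean $1/2$. Consider the instances whose arms are, in some order,
\[
(1-2\Delta_{(m)})Q+2\Delta_{(m)}\delta_{s_m},\qquad s_m\in\{0,1\},\quad m=1,\dots,K,
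\]
where $\delta_s$ is a point mass. Every algorithm using $n\le(\tau+1)G/8$ rounds errs with probability at least $1/40$ for one of these instances and some schedule. The schedule can be realized by $\tau+1$ busy workers, with i.i.d.\ pairs of reward and running time on each arm.

(b) On every instance, $N^*(\nu)\ge\frac13H\log\frac1{2.4\epsilon}$.
\end{theorem}

Part (b) is a standard change of measure. In part (a), a Bernoulli $Q$ gives Bernoulli arms, and $Q=\delta_{1/2}$ gives $\sigma_k^2\le\Delta_k/2$. So the term $\tau G$ remains when variance guidance has reduced $h_k$ to order $1/\Delta_k$.

\subsection{Parameter Free Version (B-EVT$_{pf}$)}

B-EVT$_{pf}$ starts with $a=1$ and doubles $a$ whenever no arm is open, keeping all its data. It can be interrupted at any round. Its guarantee has an extra iterated logarithm in the second term.

\begin{theorem}\label{t:pf}
For any $\epsilon$, put $a_*=\log(2K/\epsilon)$. Under every schedule, with probability at least $1-\epsilon$, all labels of B-EVT$_{pf}$ are correct at all rounds
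\[
n\ge97\sum_kh_k(a_*+\ell_k)+16\,\tau G\,(2+\log_2a_*).
\]
\end{theorem}

\subsection{The Exact Price for General Identification Problems}

In this subsection rewards lie in a finite set $\cX$. An identification problem is any set of instances, each with one correct answer. Let $\Alt(\nu)$ be the set of instances whose answer differs from that of $\nu$. We assume that, for every instance, it is nonempty and
\[
\rho(\nu)=\inf_{\lambda\in\Alt(\nu)}\max_k\TV(\nu_k,\lambda_k)>0 .
\]

A \emph{mask} is a tuple of measures $\omega=(\omega_k)$ with $0\le\omega_k\le\nu_k$. It describes the part of each law that the schedule holds back. Write $|\omega_k|$ for the total mass. The mask is \emph{ambiguous} if some $\lambda\in\Alt(\nu)$ satisfies $\lambda_k\ge\nu_k-\omega_k$ for all $k$. In that case $\TV(\nu_k,\lambda_k)\le|\omega_k|$, so $\max_k|\omega_k|\ge\rho$.

A \emph{release plan} is a random finite sequence $(\omega^1,d_1),\dots,(\omega^J,d_J)$ with finitely many possible values. Its masks $\omega^1\ge\dots\ge\omega^J$ are ambiguous, and its durations $d_j\ge0$ satisfy
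\begin{equation}\label{e:plan}
\E\Big[\sum_{j=i}^Jd_j|\omega_k^j|\ \Big|\ \mathcal F_i\Big]\le1\qquad\text{for all $i$ and $k$}.
\end{equation}
Here $\mathcal F_i$ is generated by the first $i$ pairs, with pairs after $J$ set to zero. Define
\[
V(\nu)=\sup_{\text{release plans}}\E\sum_{j=1}^Jd_j .
\]

\begin{theorem}\label{t:exact}
Fix an identification problem and an instance $\nu$. If $\tau\to\infty$, $\epsilon\to0$ and $\log(1/\epsilon)=o(\tau)$, then
\[
N^*(\nu)/\tau\longrightarrow V(\nu).
\]
Moreover, $1/\rho(\nu)\le V(\nu)\le L_K/\rho(\nu)$.
\end{theorem}

For thresholding, let $\{0,1\}\subseteq\cX\subset[0,1]$. Let $\theta_k$ be the total variation distance from $\nu_k$ to the laws on $\cX$ with mean on the other side of $b$. Mixing with $\delta_0$ or $\delta_1$ shows that $\Delta_k\le\theta_k\le\Delta_k/\min(b,1-b)$. For Bernoulli arms $\theta_k=\Delta_k$. With $E_k$ independent standard exponentials, put
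\begin{equation}\label{e:W}
W(S)=\E\max_{k\in S}\frac{E_k}{\theta_k},\qquad W(\varnothing)=0 .
\end{equation}

\begin{theorem}\label{t:coupon}
(a) For thresholding,
\[
V(\nu)=W([K])=\int_0^\infty\Big(1-\prod_{k=1}^K(1-e^{-\theta_kt})\Big)dt .
\]
(b) Take Bernoulli arms, $b=1/2$ and $K\ge3$, in the limit of Theorem~\ref{t:exact}. On every instance, the worst-schedule expected cost of B-EVT is at most $C(\log\log 2K)N^*(\nu)$. That of any $\epsilon$-correct algorithm is at least $c(\log\log2K)N^*(\nu)$ on some instance. The constants $c,C>0$ are universal.
\end{theorem}

The proof also gives the optimal allocation. When $S$ is the set of undecided arms, bring each $k\in S$ up to $\tau\,(W(S)-W(S\setminus k))$ pulls.

In contrast, fixed proportions $w$ need $(1-o(1))\,\tau\sum_k1/\theta_k$ rounds. Indeed, some arm has $1/(w_k\theta_k)\ge\sum_i1/\theta_i$, and the schedule can conceal its side for about $\tau/(w_k\theta_k)$ rounds.

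\subsection{Problems with Convex Answer Regions}

We return to arbitrary laws on $[0,1]$. Suppose the mean vector $\mu$ lies in one of at least two disjoint open convex regions of $\R^K$, and the task is to name that region $R$. Examples are best arm identification, top-$m$ identification, ranking, and finding the best path or matching. Put
\[
\rho=\inf_{\lambda\notin R}\|\lambda-\mu\|_\infty,\qquad
T^*(\mu)=\inf\Big\{\sum_kn_k:\ n\in\R_+^K,\ \sum_kn_k(\lambda_k-\mu_k)^2\ge1\ \ \forall\lambda\notin R\Big\}.
\]
Up to a constant factor, $T^*$ is the usual sequential complexity for Gaussian noise \cite{GK,CGLQW}.

The subroutine $\textsc{Clean}(n,\beta)$ first issues $n_k\ge1$ fresh pulls of each arm $k$. Within it, $N_k$ and $\tau_k$ count only its own pulls. It then retires each arm as soon as $\tau_k\le\beta N_k$, and records $\hat\mu_k$, the sum of the returned rewards divided by $N_k$. Until all arms are retired, it pulls an unretired arm with the fewest additional pulls.

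\begin{algorithm}[H]
\caption{Identification of a convex region}\label{a:convex}
\begin{algorithmic}[1]
\REQUIRE $\epsilon$ and $\tau$
\FOR{$j=1,2,\dots$}
\STATE Set $M=2^jK$, $\beta=(\tau+1)L_K/M$ and $y_j=2K+\log(8j^2/\epsilon)$
\STATE Get $\hat\mu$ from \textsc{Clean} with $n_k=M/K$; if $\hat\mu$ lies in no region, go to the next $j$
\STATE Take $n'$ feasible for $T^*(\hat\mu)$ with $\sum_kn'_k\le2T^*(\hat\mu)$, and set $w=n'/\sum_kn'_k$
\STATE Get $\tilde\mu$ from \textsc{Clean} with $n_k=\max(1,\lceil Mw_k\rceil)$
\STATE If $\tilde\mu+[-\beta,\beta]^K+\{x:\sum_kn_kx_k^2\le y_j\}$ lies in one region, output it and stop
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:convex}
Algorithm~\ref{a:convex} is $\epsilon$-correct. Under every schedule,
\[
\E T\le C\Big(T^*\log\frac1\epsilon+\frac{\tau L_K}{\rho}+T^*\big(K+\log(2+T^*)\big)+(1+\rho^{-2})K\log2K\Big)
\]
for a universal $C$. Conversely, suppose the regions have dense union, the arms are Bernoulli, $\mu\in[\frac14,\frac34]^K$ and $\rho<\frac18$. Then
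\[
N^*(\nu)\ge\max\Big\{\frac{T^*-64K}{10}\log\frac1{2.4\epsilon},\ \frac{\tau+1}{16\rho}\Big\}.
\]
\end{theorem}

Thresholding with equal gaps shows that the factor $L_K$ cannot be removed in general.

\section{Examples}

\paragraph{Equal gaps}
For Bernoulli arms with common gap $\Delta$, we have $V=L_K/\Delta$. With $K=100$, the optimal price is about $5.19\,\tau/\Delta$, against $100\,\tau/\Delta$ for fixed proportions. For arms with common gap $\Delta$ and variance $\sigma^2$, the term $\tau G$ stays below $H\log(1/\epsilon)$ exactly when
\[
\tau\le\frac K{L_K}\Big(1+\frac{\sigma^2}{\Delta}\Big)\log\frac1\epsilon .
\]
Thus small variance narrows the range of linear speedup.

\paragraph{Best arm identification}
Take Bernoulli arms with best mean $\mu_1<1$. Put $g_k=\mu_1-\mu_k$ and $W_0=\E\max_{k\ge2}E_k/g_k$. Then $W_0\le V\le4W_0$, by Lemma~\ref{l:coupon} below. For the lower bound, a mask of mass just above $g_k$ on arm $k$ alone is ambiguous. For the upper bound, an ambiguous mask has $|\omega_1|+|\omega_k|\ge g_k$ for some $k\ge2$, so we may take $\theta_k=g_k/2$ and $\theta_1=\min_{k\ge2}g_k/2$.

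\section{Conclusion and Future Work}

When the completion order is informative, the cost of pending rewards is governed by total variation distances and by competition among the arms for pending slots. We determined this cost exactly when it dominates the cost of noise. For thresholding with unknown gaps, we determined it up to constants for every $\tau$.

Three questions remain open: the exact constant when $\tau$ and $\log(1/\epsilon)$ are comparable, the necessity of the iterated logarithm in Theorem~\ref{t:pf}, and the extension to unbounded rewards with bounded moments.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

We first prove the thresholding upper bounds, then the lower bound, the exact price, and the result for convex regions. We use two standard facts.
\begin{itemize}
\item Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.
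\item The change of measure bound \cite[Lemma 1]{KCG}: under immediate feedback, an $\epsilon$-correct algorithm satisfies
\begin{equation}\label{e:kl}
\sum_k\E_\nu[N_k]\,\KL(\nu_k,\lambda_k)\ge\log\frac1{2.4\epsilon}\qquad\text{for all }\lambda\in\Alt(\nu).
\end{equation}
\end{itemize}

\paragraph{Upper bounds: Theorem \ref{t:up} and Theorem \ref{t:pf}}

\begin{lemma}\label{l:conc}
(i) For $a>0$, the evidence for the wrong side of arm $k$ ever reaches $a$ with probability at most $e^{-a}$.

(ii) There is a variable $\xi_k\ge0$ with $\bP(\xi_k>x)\le e^{-x}$ such that, at all times and for all $a>0$,
\[
B_k<a\quad\Longrightarrow\quad N_k\le c_k(a)+4\tau_k/\Delta_k,\qquad c_k(a):=16h_k(a+\xi_k+2\ell_k).
\]
\end{lemma}
\begin{proof}
Drop the index $k$. For either sign, let $\tilde Y_s=\pm(X_s-b)$ be the value that $Y_s$ takes once it is returned. Then $0\le\tilde Y_s-Y_s\le1$, and both lie in $[-1,1]$.

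(i) On the wrong side $\E\tilde Y<0$. For $u=2^{-j}$ we have $e^{uY-u^2Y^2}\le1+uY\le1+u\tilde Y$. Also $\prod_{s\le N}(1+u\tilde Y_s)$ is a nonnegative supermartingale in $N$. Ville's inequality bounds the probability for this $j$ by $e^{-a}/(j(j+1))$. Sum over $j$.

(ii) On the correct side, $\E\tilde Y=\Delta$ and $\E\tilde Y^2\le\sigma^2+\Delta=h\Delta^2$. Choose $u=2^{-j}$ with $1/(8h\Delta)<u\le1/(4h\Delta)$. Then $u\le1/4$ and $\log(j(j+1))\le2\ell$. Put $\psi(y)=uy-u^2y^2$. Since $e^{-x+x^2}\le1-x+2x^2$ for $|x|\le1/4$,
\[
\E e^{-\psi(\tilde Y)}\le1-u\Delta+2u^2h\Delta^2\le e^{-u\Delta/2}.
\]
So $\xi=\sup_{N\ge0}\{Nu\Delta/2-\sum_{s\le N}\psi(\tilde Y_s)\}$ has the stated tail, by Ville's inequality. The function $\psi$ is $2u$-Lipschitz on $[-1,1]$. Hence $B_k<a$ implies
\[
Nu\Delta/2-\xi-2u\tau_k-2\ell<a .
\]
Rearrange, using $2/(u\Delta)<16h$.
\end{proof}

\begin{lemma}\label{l:count}
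Fix $\bar a$. Call a pull of arm $k$ \emph{forced} if $N_k>2c_k(\bar a)$ just before it. While the level is fixed at some $a\le\bar a$, at most $16\tau G$ pulls are forced.
\end{lemma}
\begin{proof}
For $x\ge1$, let $m(x)$ be the number of arms that receive a forced pull at count $x$ during this level. Consider the moment before the first of these pulls. All $m(x)$ arms are open, because the open set only shrinks. Each has count exactly $x$, because $x$ is the smallest count of an open arm. Lemma~\ref{l:conc} gives $\tau_k\ge\Delta_kx/8$ for each of them. Thus $x(\Delta_{(1)}+\dots+\Delta_{(m(x))})\le8\tau$, and
\[
\sum_xm(x)=\sum_{m=1}^K\#\{x:m(x)\ge m\}\le\sum_{m=1}^K\frac{8\tau}{\Delta_{(1)}+\dots+\Delta_{(m)}}\le16\tau G .
\]
The last step uses $\Delta_{(1)}+\dots+\Delta_{(m)}\ge j\Delta_{(j)}$ for $j=\lceil m/2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}]
By Lemma~\ref{l:conc}(i), the error probability is at most $Ke^{-a}=\epsilon/2$. Arm $k$ has at most $2c_k(a)+1$ unforced pulls, so
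\[
T\le K+2\sum_kc_k(a)+16\tau G .
\]
All $\xi_k$ are at most $a$ with probability at least $1-\epsilon/2$, and $\E\xi_k\le1\le a$. Since $h_k\ge1$, both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pf}]
With probability at least $1-\epsilon$, all $\xi_k\le a_*$ and no wrong-side evidence ever reaches $a_*$. Let $\bar a\in[a_*,2a_*)$ be a power of two. There are at most $2+\log_2a_*$ levels up to $\bar a$, and each has at most $16\tau G$ forced pulls. The unforced pulls number at most $K+2\sum_kc_k(\bar a)\le97\sum_kh_k(a_*+\ell_k)$. After level $\bar a$ ends, every $B_k\ge a_*$, so all labels stay correct.
\end{proof}

\paragraph{Lower bound: Theorem \ref{t:low}}

Put $M=\tau+1$ and $p_m=2\Delta_{(m)}$. Assign the ranks $1,\dots,K$ to the arms uniformly at random, and let the $s_m$ be independent fair bits. Give each pull an independent uniform mark $U\in[0,1]$ and an independent draw from $Q$. On the arm of rank $m$, the reward is $s_m$ if $U\le p_m$, and the $Q$-draw otherwise. After round $n$, let the learner continue in round robin.

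\textbf{Step 1: The schedule.}
There are stages $m=K,K-1,\dots,1$. In stage $m$, a pull is \emph{covered} if its arm has rank at most $m$ and its mark is at most $p_m$. The schedule holds exactly the covered pulls. A stage ends as soon as $M$ pulls are covered, which may happen immediately. After stage $1$, everything is returned.

The \emph{view} in stage $m$ consists of the learner's random seed, all marks and $Q$-draws so far, and the arm and bit of each rank above $m$. A returned reward from an arm of rank at most $m$ is a $Q$-draw. So the run up to the end of stage $m$ is a function of the view. Given the view, the remaining ranks and bits are therefore still uniform.

\textbf{Step 2: Length of the stages.}
Set $f_K=M$. For $m<K$, let $f_m$ be the number of covered pulls on the arm of rank $m+1$ when stage $m+1$ ends. Given the view at that time, $f_m$ has mean $M/(m+1)$.

Stage $m$ starts with at most $M-f_m$ covered pulls. It therefore lasts at least $D_m$ rounds, where $D_m$ is the time from its start until $f_m$ new marks are at most $p_m$. Given the past and $f_m$, this variable has mean $f_m/p_m$ and second moment at most
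\[
(f_m^2+f_m)/p_m^2\le(2M/p_1)\,f_m/p_m .
\]
The mean of $D_m$ given the view at the end of the previous stage is deterministic. Hence the $D_m$ are uncorrelated, and their sum $D$ satisfies
\[
\E D\ge\sum_m\frac M{(m+1)p_m}\ge\max\Big\{\frac{MG}4,\frac M{2p_1}\Big\},\qquad
\operatorname{Var}D\le\frac{2M}{p_1}\E D\le4(\E D)^2 .
\]
The Paley--Zygmund inequality gives $\bP(D>MG/8)\ge1/20$.

On that event, stage $1$ has not ended after round $n$. Until it ends, the run does not depend on $s_1$. So the average error probability is at least $1/40$, and some choice of ranks and bits attains this bound.

\textbf{Step 3: Running times.}
Let $r$ be the smallest $m$ for which a pull is covered in stage $m$, with $r=K+1$ if there is none. Give the pull running time $(n+2)^{K+1-r}$. For fixed ranks and bits, the pairs of reward and running time are i.i.d.\ on each arm.

Run $M$ workers and define the stages as before. We claim by induction that only uncovered pulls finish in the first $n$ rounds. In stage $m$, at least one of the $M$ running pulls is uncovered. It finishes by time $(n+1)(n+2)^{K-m}$, which is less than the running time of any covered pull. This proves the claim. The running times of uncovered pulls are functions of the view, so Steps 1 and 2 still apply. This proves (a).

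\textbf{Step 4: The noise term.}
For $b=1/2$, Honda and Takemura \cite{HT} show that the infimum of $\KL(\nu_k,\lambda_k)$ over laws on the other side is
\[
I_k=\max_{0\le u\le2}\E\log(1+u\tilde Y),
\]
with $\tilde Y$ as in the proof of Lemma~\ref{l:conc}(ii). Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$, we get $I_k\le\min(2\Delta_k,\Delta_k^2/\sigma_k^2)\le3/h_k$. Apply \eqref{e:kl} to alternatives that change only arm $k$, and sum over $k$. This proves (b).\qed

\paragraph{The exact price: Theorem \ref{t:exact} and Theorem \ref{t:coupon}}

\begin{lemma}\label{l:dual}
Fix a release plan. Let $n^j\in\R_+^K$ be $\mathcal F_j$-measurable and coordinatewise nondecreasing in $j$. If $\sum_kn^j_k|\omega_k^j|\ge1$ for all $j\le J$, then $\E\sum_kn_k^J\ge\E\sum_jd_j$.
\end{lemma}
\begin{proof}
Put $n^0=0$. Exchanging sums and using \eqref{e:plan},
\[
\E\sum_jd_j\le\E\sum_{k}\sum_{j\le J}d_jn^j_k|\omega^j_k|
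=\E\sum_k\sum_{i\le J}(n_k^i-n_k^{i-1})\sum_{j=i}^Jd_j|\omega^j_k|\le\E\sum_kn_k^J.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:coupon}
Let $\theta_1,\dots,\theta_K$ be any positive numbers, and define $W$ by \eqref{e:W}.

(i) If every ambiguous mask has $|\omega_k|\ge\theta_k$ for some $k$, then $V\le W([K])$.

(ii) If each $k\in S$ has an ambiguous mask supported on arm $k$ with mass at most $\theta_k$, then $V\ge W(S)$.
\end{lemma}
\begin{proof}
Write $\theta(S)=\sum_{k\in S}\theta_k$. For $k\in S$, put
\[
v_k(S)=W(S)-W(S\setminus k)=\E\Big(E_k/\theta_k-\max_{i\in S\setminus k}E_i/\theta_i\Big)_+ .
\]
This can only increase as $S$ shrinks. Conditioning on the smallest of the variables $E_k/\theta_k$ gives
\begin{equation}\label{e:rec}
W(S)=\frac1{\theta(S)}+\sum_{k\in S}\frac{\theta_k}{\theta(S)}W(S\setminus k),
\qquad\text{that is,}\qquad\sum_{k\in S}\theta_kv_k(S)=1 .
\end{equation}

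(i) Given a plan, the sets $S_j=\{k:|\omega_k^j|\ge\theta_k\}$ are nonempty and decreasing. Put $n^0=0$. Let $n_k^j=v_k(S_j)$ for $k\in S_j$, and $n_k^j=n_k^{j-1}$ otherwise. By \eqref{e:rec}, Lemma~\ref{l:dual} applies.

List the arms of $S_1$ as $k_1,k_2,\dots$, in decreasing order of the last $j$ with $k\in S_j$. The last set containing $k_m$ contains $k_1,\dots,k_m$. Hence $n^J_{k_m}\le v_{k_m}(\{k_1,\dots,k_m\})$. These bounds telescope to $W(S_1)\le W([K])$.

(ii) Start from $S_1=S$. Obtain $S_{j+1}$ by removing one arm, chosen as $k$ with probability $\theta_k/\theta(S_j)$. For $j\le|S|$, let $\omega^j$ combine the given masks of the arms in $S_j$, and let $d_j=1/\theta(S_j)$. Then $d_j|\omega_k^j|$ is at most the conditional probability that $k$ is removed at step $j$. Each arm is removed once, so \eqref{e:plan} holds. By \eqref{e:rec}, $\E\sum_jd_j=W(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
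Lemma~\ref{l:coupon}(i) with all $\theta_k=\rho$ gives $V\le L_K/\rho$. For $\lambda\in\Alt(\nu)$, the single mask $(\nu-\lambda)_+$ with duration $1/\max_k\TV(\nu_k,\lambda_k)$ is a plan. Hence $V\ge1/\rho$.

\textbf{Step 1: From a plan to a schedule.}
Fix a plan and an $\epsilon$-correct algorithm. Continue the algorithm in round robin after time $T$. Give each pull an independent uniform mark $U$. A pull of arm $k$ with reward $x$ is covered by $\omega$ if $U\le\omega_k(x)/\nu_k(x)$. This has probability $|\omega_k|$.

The schedule draws the plan independently of everything else. In stage $j$ it holds the pulls covered by $\omega^j$, and it moves on when they number more than $\tau$. After stage $J$ it returns everything. Let $n^j$ be the pull counts when stage $j$ ends, and let $T_0=\sum_kn_k^J$.

Fix $\gamma>0$. By the strong law, there is an almost surely finite $\Xi$, depending only on the rewards and marks, with the following property. For every possible mask of the plan and all $k,n$, at most $(1+\gamma)n|\omega_k|+\Xi$ of the first $n$ pulls of arm $k$ are covered. Hence
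\[
(1+\gamma)\sum_kn_k^j|\omega_k^j|\ge\tau-K\Xi .
\]
Given all rewards, all marks and the learner's seed, $n^j$ is $\mathcal F_j$-measurable. Applying Lemma~\ref{l:dual} conditionally yields
\[
\E T_0\ge\frac{\E(\tau-K\Xi)_+}{1+\gamma}\ \E\sum_jd_j .
\]

Now condition on the plan, and let $\lambda$ witness that $\omega^J$ is ambiguous. Replace each reward covered by $\omega^J$ with an independent draw from $(\lambda_k-\nu_k+\omega_k^J)/|\omega^J_k|$, and keep the same return times. This is a run on $\lambda$ under a valid schedule. The learner sees the same data before round $T_0$. Any answer is wrong in one of the two runs, so $\bP(T<T_0)\le2\epsilon$.

Some arm has $|\omega_k^J|\ge\rho$. So round robin ends all stages within $K(\tau+1)/\rho$ further rounds in expectation, and
\[
\E T\ge\E T_0-2\epsilon K(\tau+1)/\rho .
\]
Divide by $\tau$ and take the limit. Then let $\gamma\to0$ and optimize over the plan. This gives $\liminf N^*/\tau\ge V$.

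\textbf{Step 2: An allocation from duality.}
Fix $\gamma<1/(3V)$ with $1/\gamma$ an integer. A \emph{grid mask} has $\omega_k(x)\in\nu_k(x)\{0,\gamma,\dots,1\}$. Form the finite tree whose nodes are the strictly decreasing sequences of ambiguous grid masks starting at $\omega=\nu$. Write $\omega(u)$ for the last mask of node $u$, and $v\preceq u$ if $v$ is a prefix of $u$.

For variables $x_{v,k}\ge0$, put $n_k(u)=\sum_{v\preceq u}x_{v,k}$. Consider the feasible linear program
\[
\min z\quad\text{subject to}\quad\sum_kn_k(u)|\omega_k(u)|\ge1,\quad\sum_kn_k(u)\le z\quad\text{for all }u .
\]
Its dual maximizes $\sum_uy_u$ over $y\ge0$ and probability vectors $q$, subject to
\[
\sum_{u\succeq v}y_u|\omega_k(u)|\le p_v:=\sum_{u\succeq v}q_u\qquad\text{for all }v,k .
\]
Note that $p_u=0$ forces $y_u=0$. Draw a node from $q$ and follow the path to it, giving each node $u$ on the path duration $y_u/p_u$. The dual constraints become \eqref{e:plan}, and the expected total duration is $\sum_uy_u$. So the optimum is at most $V$. Fix an optimal $n(\cdot)$.

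\textbf{Step 3: From the allocation to an algorithm.}
Let
\[
r(N)=\sqrt{\log(4K|\cX|N^2/\epsilon)/(2N)} .
\]
Let $\underline\nu_k(x)$ be the maximum of $0$ and all values so far of
\[
\#\{\text{returned rewards of arm $k$ equal to }x\}/N_k-r(N_k).
\]
Stop when no two instances $\lambda\ge\underline\nu$ have different answers. Output their common answer, or any answer if there are none.

Let $A$ be the event that, for all $k,x,N$, the frequency of $x$ among the first $N$ rewards of arm $k$ is within $r(N)$ of its probability. Hoeffding's inequality gives $\bP(A)\ge1-\epsilon$ on every instance. On $A$ the true instance dominates $\underline\nu$, so the output is correct.

Let $\omega$ be the smallest grid mask with $\nu-\omega\le\underline\nu$. It decreases with time, and it is ambiguous until the algorithm stops. So its history defines a current node $u$. The sampling rule first pulls each arm $\lceil\gamma\tau\rceil$ times. Afterwards it pulls any arm with
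\[
N_k<\frac{\tau\,n_k(u)}{1-3\gamma V},
\]
and it takes a round robin step if there is none.

Suppose the instance is $\nu$ and $A$ holds. Since $\log(1/\epsilon)=o(\tau)$, we have $r(N)\to0$ uniformly over $N\ge\gamma\tau$. So for large $\tau$, after the initial pulls,
\[
|\omega_k|\le\tau_k/N_k+2|\cX|r(N_k)+\gamma\le\tau_k/N_k+2\gamma .
\]
If no arm were below its target, we would have
\[
\tau\ge\sum_kN_k(|\omega_k|-2\gamma)_+\ge\tau\,\frac{1-2\gamma V}{1-3\gamma V}>\tau .
\]
So no round robin step occurs on $A$, and $T\le K(\gamma\tau+1)+\tau V/(1-3\gamma V)$.

It remains to control $T$ off $A$. All but $O(\tau)$ pulls are round robin steps. Let $\Xi'$ be the last $N$ at which some frequency is off by more than $\rho/(4|\cX|)$. It has finite mean. For large $\tau$, once every $N_k>\max(4\tau/\rho,\Xi')$, each $\lambda\ge\underline\nu$ has $\max_k\TV(\nu_k,\lambda_k)<\rho$, and the algorithm stops. Hence $T\le O(\tau)+K\Xi'$ always, and $\E[T;A^c]=o(\tau)$.

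The same argument gives almost sure stopping on every other instance, so the algorithm is $\epsilon$-correct. Letting $\gamma\to0$ gives $\limsup N^*/\tau\le V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:coupon}]
(a) An alternative changes the side of some arm, so Lemma~\ref{l:coupon}(i) applies. Lemma~\ref{l:coupon}(ii) applies with $(1+\gamma)\theta_k$ for every $\gamma>0$. Hence $V=W([K])$.

(b) Keeping only the $m$ smallest gaps gives $V\ge L_m/\Delta_{(m)}$. Therefore
\[
G\le V\sum_m\frac1{mL_m}\le V(1+\log L_K),
\]
and Theorem~\ref{t:up} gives the first claim.

For the second, take $\Delta_{(m)}=\alpha\log(2m)$ with $\alpha=1/(4\log2K)$. For every order of the arms and every choice of sides,
\[
V\le\int_0^\infty\min\Big\{1,\sum_m(2m)^{-\alpha t}\Big\}dt\le\frac3\alpha,\qquad G\ge\frac{\log\log2K}\alpha .
\]
By Theorem~\ref{t:low}(a), an $\epsilon$-correct algorithm has $\bP(T>(\tau+1)G/8)\ge1/40-\epsilon$ on one of these finitely many instances. Compare with Theorem~\ref{t:exact}.
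\end{proof}

\paragraph{Convex regions: Theorem \ref{t:convex}}

\begin{lemma}\label{l:clean}
$\textsc{Clean}(n,\beta)$ uses at most $\sum_kn_k+\tau L_K/\beta$ rounds. Its output satisfies $|\hat\mu_k-\mu_k|\le\beta+D_k$, where, conditionally on the past,
\[
\bP(D_k>x)\le2e^{-2n_kx^2},\qquad\bP\Big(\sum_kn_kD_k^2>2K+y\Big)\le e^{-y}.
\]
\end{lemma}
\begin{proof}
Let $m(x)$ arms receive an $x$-th additional pull. Just before the first of these pulls, each of them is unretired and has $N_k\ge x$, so $\tau_k>\beta x$. Thus $x\,m(x)\le\tau/\beta$. Summing as in Lemma~\ref{l:count} gives $\sum_xm(x)\le\tau L_K/\beta$.

Let $D_k$ be the supremum over $N\ge n_k$ of the error of the mean of the first $N$ fresh rewards of arm $k$. At retirement, omitting the pending rewards changes that mean by at most $\beta$. Hoeffding's lemma and Ville's inequality give the first tail bound. It implies $\E e^{n_kD_k^2}\le3$. The $D_k$ are independent, so Markov's inequality gives the second.
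\end{proof}

\begin{proof}[Proof of Theorem \ref{t:convex}]
The set tested in phase $j$ misses $\mu$ with probability at most $\epsilon/(8j^2)$. So the error probability is at most $\epsilon$. Each phase costs at most $6M$ rounds.

We claim that a phase stops with conditional probability at least $3/4$ whenever
\[
M>\max\big\{8K\rho^{-2}\log(16K),\ 4(\tau+1)L_K/\rho,\ 512\,T^*y_j\big\}.
\]
Here $\beta<\rho/4$, and Lemma~\ref{l:clean} gives $\|\hat\mu-\mu\|_\infty<\rho/2$ with probability at least $7/8$. Then $2\hat\mu-\mu$ and $2\mu-\hat\mu$ lie in $R$. By convexity,
\[
\tfrac12(R-\mu)\subseteq R-\hat\mu,\qquad\tfrac12(R-\hat\mu)\subseteq R-\mu .
\]
The first inclusion gives $T^*(\hat\mu)\le4T^*$. The second then gives
\[
\Big\{x:\sum_kw_kx_k^2<\frac1{32T^*}\Big\}\subseteq R-\mu .
\]

Write $\mathcal B$ and $\mathcal E$ for the box and the ellipsoid in the stopping test. By the choice of $M$, both $4\mathcal B$ and $4\mathcal E$ lie in $R-\mu$. With probability at least $7/8$, $\tilde\mu\in\mu+\mathcal B+\mathcal E$. The tested set then lies in $\mu+2\mathcal B+2\mathcal E$, which lies in $R$ by convexity. This proves the claim. Since $M$ doubles in each phase and $j\le\log_2M$, summing a geometric series gives the upper bound.

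For the converse, every point outside $R$ is a limit of points in other regions. If $|\lambda_k-\mu_k|<1/8$, the Bernoulli divergence is at most $10(\lambda_k-\mu_k)^2$. By \eqref{e:kl}, the vector
\[
n_k=64+10\,\E N_k\big/\log\tfrac1{2.4\epsilon}
\]
is therefore feasible for $T^*$. This gives the first term.

For the second term, choose $\lambda$ in another region with $\|\lambda-\mu\|_\infty\le2\rho$. Couple the two instances so that each reward differs with probability at most $2\rho$. In both runs, hold the differing rewards until there are more than $\tau$ of them. By Markov's inequality, this happens within $n=(\tau+1)/(4\rho)$ rounds with probability at most $1/2$. Before it happens, the runs look the same. So $\bP_\mu(T\le n)\le1/2+2\epsilon\le3/4$, and $\E_\mu T\ge n/4$.
\end{proof}

\end{document}
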